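\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}[section]

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\proj}{\mathsf{P}}
\newcommand{\sT}{\mathsf{T}}
\newcommand{\de}{\mathrm{d}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\id}{\mathbf{I}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\os}{\overline{\sigma}}
\newcommand{\oK}{\overline{K}}
\newcommand{\hf}{\hat f}
\newcommand{\oP}{o_{d,\P}}
\newcommand{\OP}{O_{d,\P}}
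\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A short proof of the invariance gain\\ for random features and kernel models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mei, Misiakiewicz and Montanari determined the test error of invariant random features ridge
regression on the sphere and the hypercube in high dimension $d$. Their theorem shows that a group
of degeneracy $\alpha\le 1$ reduces the required numbers of samples and features by a factor
$d^\alpha$. Its proof verifies the hypotheses of a long general theory, and allows non-polynomial
activations only for the cyclic group.

We give a short proof which relies only on hypercontractivity, the Poincar\'e inequality, Rudelson's
inequality and classical facts on orthogonal polynomials. The main point is that the random feature
matrix has to be bounded only from below: a leave-one-out identity replaces the upper bound. The
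same argument gives the theorem for invariant kernels. On the sphere, it applies to every group of
degeneracy $\alpha\le1$ and needs no regularity of the activation beyond square integrability.
\end{abstract}

\tableofcontents

\section{Introduction}

Suppose that we want to predict a label which is unaffected by certain transformations of the
signal, such as the shifts of an image. We observe i.i.d.\ pairs $(x_i,y_i)_{i\le n}$. The signal
$x_i$ is uniform on $\cA_d$, which is either the sphere $\mathbb{S}^{d-1}(\sqrt d)$ or the hypercube
$\{-1,+1\}^d$. The label is $y_i=f_d(x_i)+\varepsilon_i$, where $\varepsilon_i$ is independent of
$x_i$, centered, and of variance $\sigma_\varepsilon^2$. The transformations form a compact group
$\cG_d$ of orthogonal matrices preserving $\cA_d$, with Haar probability measure $\pi_d$, and
$f_d(gx)=f_d(x)$ for all $g\in\cG_d$. The test error of an estimate $\hf$ is
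$\|f_d-\hf\|_{L^2}^2$. Two estimators that use the symmetry were analyzed in \cite{MMM21}.

\medskip
\noindent\emph{Invariant random feature models.} Draw $\theta_1,\dots,\theta_N$ i.i.d.\ uniformly
from $\cA_d$, independently of the data. For an activation $\sigma:\R\to\R$, one fits the
coefficients $a\in\R^N$ of
\[
f_a(x)=\sum_{j=1}^N a_j\,\os(x,\theta_j),\qquad
\os(x,\theta)=\int_{\cG_d}\sigma\big(\ip{\theta}{gx}/\sqrt d\big)\,\pi_d(\de g).
\]

\noindent\emph{Invariant kernel machines.} These correspond to $N=\infty$, and use the kernel
$H(x,x')=\E_\theta[\os(x,\theta)\os(x',\theta)]$.

\medskip
The group enters the answer through the proportion of polynomials that it leaves invariant.

\begin{definition}[Degeneracy \cite{MMM21}]
Let $V_k\subseteq L^2(\cA_d)$ consist of the polynomials of degree at most $k$ that are orthogonal to
all polynomials of degree less than $k$. Let $B_k=\dim V_k$, and let $D_k$ be the dimension of the
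space of $\cG_d$-invariant elements of $V_k$. The group has \emph{degeneracy} $\alpha$ if
$B_k/D_k\asymp d^\alpha$ for each fixed integer $k\ge\alpha$.
\end{definition}

The main theorem of \cite{MMM21} says that, if $\alpha\le1$ and
$d^{\ell-\alpha}\ll\min(n,N)\ll d^{\ell+1-\alpha}$, with $n$ and $N$ well separated, then ridge
regression learns the part of $f_d$ of degree at most $\ell$ and nothing else. The proof there has
two layers. The first is the general theory of \cite{MMM22}, which describes the singular value
decomposition of the feature matrix and takes more than thirty pages to establish. The second is the
verification of its hypotheses \cite[Appendices B and E--G]{MMM21}. For non-polynomial $\sigma$, this
requires Taylor expansions of the kernel and high moments of $\os$, and is carried out for the cyclic
group on the sphere.

We replace both layers by a direct argument, which uses no result of either paper. Three
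observations make it short.

\begin{description}
\item[A lower bound on the feature matrix suffices.] We show only that an empirical norm dominates
the $L^2$ norm on the span of the features (Proposition \ref{prop:lower}). This follows by
truncation, so no high moments of $\os$ are needed. For $N\ll n$, the theorem then follows by
comparing the ridge objective at two points.
\item[Leave-one-out replaces the upper bound.] For $n\ll N$, the lower bound says that the random
kernel matrix almost dominates its own mean. This determines the action of its inverse on any vector
that does not depend on the weights. The prediction at a test point involves just two such vectors.
\item[Degree two controls all higher degrees.] The function
$F(x)=\int(\ip{x}{gx}/d)^2\pi_d(\de g)$ bounds the gradient of the kernel diagonal in each fixed
degree $k\ge2$. On the sphere it also bounds the diagonal itself, uniformly in $k\ge 2$. Hence the
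cyclic group needs no separate treatment, and $\sigma$ is never differentiated.
\end{description}

\subsection{Related literature}

\noindent\textbf{Invariant function estimation}

The model, the theorems under stronger assumptions on $\sigma$, and the expansion of $\os$ in
invariant polynomials are due to \cite{MMM21}. So is the idea of controlling the kernel diagonal by
the Poincar\'e inequality and hypercontractivity; Lemma \ref{lem:diag} is a shortened form of that
argument. Bietti, Venturi and Bruna \cite{BVB21} study the ratios $D_k/B_k$ for fixed $d$ and large
$k$, and derive nonparametric rates.

\medskip
\noindent\textbf{Random features and kernel methods}

The splitting of the kernel matrix into a low-degree part and a multiple of the identity comes from
\cite{GMMM21,MMM22}; see \cite{MM23} for an exposition. We bound its off-diagonal part by decoupling
and matrix concentration, as is done in \cite{MMM22} and in \cite[Section 5.5]{Ver12}. Sharper
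descriptions of the test error, under other hypotheses, appear in \cite{HLM24,MS24,DLM24}. The
leave-one-out identity is classical \cite{CW79}. Wang and Zhu \cite{WZ23} combine it with two-sided
concentration to compare the cross-validation errors of random features and kernel regression. Here
it is used to identify the predictor from a one-sided bound.

\medskip
\noindent\textbf{Lower bounds on sample covariance matrices}

It is well known that the smallest eigenvalue of a sample covariance matrix can be controlled under
much weaker assumptions than the largest \cite{SV13,Yas14,KM15,Oli16}. Proposition \ref{prop:lower}
is an instance of this principle.

\section{Examples}

The examples illustrate the scope of the results and are not used in the proofs.

\begin{example}[Translations]
Cyclic shifts of one- or two-dimensional images have degeneracy $1$, and so do continuous
translations of band-limited signals \cite[Appendix D]{MMM21}. For the last two groups, the theorems
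of \cite{MMM21} require a polynomial activation.
\end{example}

\begin{example}[Rectified linear units]
On the sphere, $\sigma(u)=\max(u,0)$ satisfies Assumption \ref{ass} below at levels $\ell\le2$. The
shifted unit $\max(u-b,0)$ satisfies it at every level, provided $b$ is not a root of a Hermite
polynomial. Both can be combined with any of the groups above.
\end{example}

\section{Invariant random feature models}

For $\lambda\ge0$, random features ridge regression (RFRR) returns $\hf=f_{\hat a}$, where
\begin{equation}\label{eq:ridge}
\hat a=\arg\min_{a\in\R^N}\Big\{\sum_{i=1}^n\big(y_i-f_a(x_i)\big)^2
+\frac{N\lambda}{d^\alpha}\|a\|_2^2\Big\}.
\end{equation}
For $\lambda=0$ we take the minimizer of least norm. Let $\proj_{\le\ell}$ be the orthogonal
projection of $L^2(\cA_d)$ onto polynomials of degree at most $\ell$, and let
$\proj_{>\ell}=\id-\proj_{\le\ell}$. With $G$ standard Gaussian and $\mathrm{He}_k$ the Hermite
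polynomials, put $\mu_k=\E[\sigma(G)\mathrm{He}_k(G)]$. We write $\oP(1)$ for a quantity tending to
$0$ in probability as $d\to\infty$.

\begin{assumption}[Conditions on $\sigma$ at level $\ell$]\label{ass}
The activation is a fixed Borel function such that:
\begin{itemize}
\item[(a)] $\E[\sigma(G)^2]<\infty$, and $\sigma$ is a polynomial if $\cA_d$ is the hypercube;
\item[(b)] $\mu_k\ne0$ for $0\le k\le\ell$;
\item[(c)] $\mu_q\ne0$ for some $q>\ell$.
\end{itemize}
\end{assumption}

\begin{theorem}[Test error of invariant RFRR]\label{thm:RF}
Fix an integer $\ell\ge0$ and $\delta,\eta>0$. Let $\cG_d$ have degeneracy $\alpha\le1$, let
$f_d\in L^2(\cA_d)$ be $\cG_d$-invariant, and let $\sigma$ satisfy Assumption \ref{ass} at level
$\ell$. Suppose that $n\to\infty$, that
\begin{equation}\label{eq:window}
d^{\ell-\alpha+\delta}\le\min(n,N)\le d^{\ell+1-\alpha-\delta},
\end{equation}
and that one of the following holds:
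\begin{itemize}
\item[(a)] (Overparametrized regime) $N\ge nd^\delta$ and $0\le\lambda=O_d(1)$.
\item[(b)] (Underparametrized regime) $n\ge Nd^\delta$ and $0\le\lambda=O_d(n/N)$.
\end{itemize}
Then
\begin{equation}\label{eq:risk}
\|f_d-\hf\|_{L^2}^2=\|\proj_{>\ell}f_d\|_{L^2}^2
+\oP(1)\cdot\big(\|f_d\|_{L^{2+\eta}}^2+\sigma_\varepsilon^2\big).
\end{equation}
\end{theorem}

This contains \cite[Theorem 1]{MMM21}. There, $n$ and $N$ lie in windows of the form
\eqref{eq:window} with levels $\mathsf s$ and $\mathsf S$, so \eqref{eq:window} holds with
$\ell=\min(\mathsf s,\mathsf S)$. This is $\mathsf s$ in case (a) and $\mathsf S$ in case (b). Each
part of Assumption 1 of that paper implies the corresponding part of ours. The proof is in Appendix
\ref{app:main}.

\begin{remark}
It was suggested in \cite[Remark 3.1]{MMM21} that differentiability of $\sigma$, or less, should
suffice for general groups. Theorem \ref{thm:RF} confirms this on the sphere. On the hypercube we
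keep the polynomial assumption of \cite{MMM21}.
\end{remark}

\begin{remark}
The condition $n\to\infty$ follows from the others, except in case (a) with $\ell=0<\alpha$. In that
case it is implicit in \cite{MMM21}, and it is necessary. Indeed, suppose $n\le n_0$ along a
subsequence, and take $f_d=0$ with uniform $\pm1$ noise. With probability at least $2^{-n_0}$ all
labels equal $1$, as they would for $f_d=1$ without noise. So no estimator satisfies \eqref{eq:risk}
for both targets.
\end{remark}

\section{Invariant kernel machines}

Kernel ridge regression (KRR), with the squared RKHS norm of $H$ penalized by $\lambda/d^\alpha$,
returns
\[
\hf=\sum_{i=1}^n\hat u_iH(\,\cdot\,,x_i),\qquad
\hat u=(\bH+\lambda d^{-\alpha}\id)^{-1}y,\qquad \bH=(H(x_i,x_j))_{i,j\le n}.
\]
The next statement contains \cite[Theorem 2]{MMM21}.

\begin{theorem}[Test error of invariant KRR]\label{thm:KRR}
Under the hypotheses of Theorem \ref{thm:RF}(a) with $N=\infty$, the KRR estimator satisfies
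\eqref{eq:risk}.
\end{theorem}

\appendix

\section{Proof of the main theorems}\label{app:main}

We deduce both theorems from three propositions, which are proved in Appendices \ref{app:dec} and
\ref{app:conc}. Appendix \ref{app:back} states the classical results that we use.

\subsection{Notations}

We write $|\cdot|$ for the Euclidean norm, and $a\lesssim b$ if $a\le Cb$ for large $d$, with $C$
independent of $d$. ``With high probability'' means with probability tending to one. Set
\[
\kappa=d^{-\alpha}\in[1/d,1],\qquad r=\min(n,N),\qquad M=\max(n,N).
\]
Since $r\le d^{\ell+1}$ and $M\ge rd^\delta$, we have $M\to\infty$ and $r\le M^{1-c_0}$ for a
constant $c_0>0$.

Let $Y_k:\cA_d\to\R^{D_k}$ list an orthonormal basis of the invariant elements of $V_k$. The function
$\os$ is symmetric, because $\pi_d$ is preserved by $g\mapsto g^{-1}$. Appendix \ref{app:dec} gives
scalars $\xi_k$ such that, for each $\theta$, in $L^2(\cA_d)$,
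\begin{equation}\label{eq:exp}
\os(x,\theta)=\sum_{k\ge0}\xi_k\ip{Y_k(x)}{Y_k(\theta)}
=\psi(x)^\sT\Lambda\psi(\theta)+\os_>(x,\theta).
\end{equation}
Here $\psi=(Y_0,\dots,Y_\ell)$ takes values in $\R^m$, the diagonal matrix $\Lambda$ repeats $\xi_k$
exactly $D_k$ times, and $\os_>$ collects the terms with $k>\ell$. If $\ell\ge1$ then
$m\lesssim rd^{-\delta}$, and if $\ell=0$ then $m=1$ and $\psi=1$. In both cases $m/n\to0$. Put
\[
H_{>J}(x,x')=\sum_{k>J}\xi_k^2\ip{Y_k(x)}{Y_k(x')},\qquad
\tau_J=\E H_{>J}(x,x)=\sum_{k>J}\xi_k^2D_k,\qquad \tau=\tau_\ell .
\]

Let $z_1,\dots,z_r$ be the smaller of the two samples $(x_i)$ and $(\theta_j)$, and let
$z'_1,\dots,z'_M$ be the larger. Let $\Psi\in\R^{r\times m}$ have rows $\psi(z_i)^\sT$, and let
$\bH_{>J}=(H_{>J}(z_i,z_j))_{i,j\le r}$. Finally, let $\cE$ be the space of functions
\begin{equation}\label{eq:E}
h=\ip{\beta}{\psi}+\sum_{i=1}^ra_i\,\os_>(\,\cdot\,,z_i),\qquad\text{for which}\qquad
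\|h\|_{L^2}^2=|\beta|^2+a^\sT\bH_{>\ell}\,a .
\end{equation}

\subsection{Main propositions}

\begin{proposition}[Spectrum]\label{prop:spec}
\begin{itemize}
\item[(a)] $\xi_k^2\asymp d^{-k}$ for $k\le\ell$, and $\sup_{k>J}\xi_k^2\lesssim d^{-J-1}$ for each
fixed $J$.
\item[(b)] $\tau\asymp\kappa$, and $\|H_{>\ell}(x,x)\|_{L^p}\lesssim\kappa$ for each fixed
$p\in[1,\infty)$.
\end{itemize}
\end{proposition}

\begin{proposition}[The smaller sample]\label{prop:gram}
\begin{itemize}
\item[(a)] $\|\Psi^\sT\Psi/r-\id\|_\op=\oP(1)$.
\item[(b)] For each $\nu>0$ there is a fixed $J\ge\ell$ such that, with high probability,
$\|\bH_{>J}\|_\op+\tau_J\le\nu\kappa$.
\item[(c)] $\|\bH_{>\ell}-\tau\id\|_\op=\oP(\kappa)$.
\end{itemize}
\end{proposition}

\begin{proposition}[The larger sample]\label{prop:lower}
Uniformly over $h\in\cE$,
\[
\frac1M\sum_{j=1}^Mh(z'_j)^2\ge(1-\oP(1))\,\|h\|_{L^2}^2 .
\]
\end{proposition}

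\subsection{Proof of Theorem \ref{thm:RF}}

The estimator is linear in the labels, so we may assume that
$\|f_d\|_{L^{2+\eta}}^2+\sigma_\varepsilon^2=1$. The function $f_\le=\proj_{\le\ell}f_d$ is
invariant, hence $f_\le=\ip{\beta_*}{\psi}$ with $|\beta_*|\le1$. It suffices to prove that
\begin{equation}\label{eq:goal}
\|\hf-f_\le\|_{L^2}=\oP(1).
\end{equation}
Let $e_i=y_i-f_\le(x_i)=\proj_{>\ell}f_d(x_i)+\varepsilon_i$. Hypercontractivity \eqref{eq:hyp},
applied to $f_\le$, gives $\|\proj_{>\ell}f_d\|_{L^{2+\eta}}\lesssim1$. By H\"older's inequality,
\begin{equation}\label{eq:holder}
\E[w(x_1)e_1^2]\lesssim\|w\|_{L^{1+2/\eta}}\qquad\text{for every function }w\ge0 .
\end{equation}
The vectors $e_i\psi(x_i)$ are i.i.d.\ and centered. Taking $w=|\psi|^2$ and using \eqref{eq:vec},
we get
\begin{equation}\label{eq:noise}
\E\Big|\frac1n\sum_{i=1}^ne_i\psi(x_i)\Big|^2\lesssim\frac mn\to0 .
\end{equation}

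\begin{proof}[Proof of Theorem \ref{thm:RF}(a)]
Here $z_i=x_i$. Let $Z=(\os(x_i,\theta_j))\in\R^{n\times N}$, $\gamma=\lambda\kappa$ and
$\omega=\tau+\gamma\asymp\kappa$. Define
\[
K=ZZ^\sT/N+\gamma\id,\qquad
\oK=\Psi\Lambda^2\Psi^\sT+\bH_{>\ell}+\gamma\id,\qquad
K_0=\Psi\Lambda^2\Psi^\sT+\omega\id .
\]
Then $\oK$ is the mean of $K$ over the weights, and $\hat a=Z^\sT K^{-1}y/N$ whenever $K$ is
invertible.

\medskip\noindent\textbf{Step 1. Comparing $K$ with $K_0$.}
Proposition \ref{prop:lower}, applied to the functions $\sum_iu_i\os(\cdot,x_i)$, gives
$K\succeq(1-\oP(1))\oK$. Proposition \ref{prop:gram}(c) gives $\|\oK-K_0\|_\op=\oP(\omega)$. Since
$K_0\succeq\omega\id$,
\begin{equation}\label{eq:Klower}
K\succeq(1-\oP(1))K_0 .
\end{equation}
In particular $K$ is invertible with high probability.

Let $u\in\R^n$ be a function of the data $(x_i,y_i)_{i\le n}$. Consider
$X=u^\sT Ku/u^\sT\oK u$, with $X=1$ if the denominator vanishes. This variable is nonnegative, has
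mean one, and is at least $1-\oP(1)$. Hence $\E|X-1|=2\E(1-X)_+\to0$, and
\begin{equation}\label{eq:Kform}
u^\sT Ku=(1+\oP(1))\,u^\sT K_0u .
\end{equation}

\medskip\noindent\textbf{Step 2. The inverse on a single vector.}
Let $\Pi$ be the orthogonal projection onto $\ker\Psi^\sT$. We claim that, for any $v\in\R^n$ that is
a function of the data,
\begin{equation}\label{eq:inverse}
|\omega K^{-1}v-\Pi v|\le\oP(1)\,|v| .
\end{equation}
Put $u=K_0^{-1}v$ and $w=K^{-1}v-u$. By \eqref{eq:Klower} and \eqref{eq:Kform},
\[
(1-\oP(1))\,\omega|w|^2\le w^\sT Kw=v^\sT K^{-1}v-2v^\sT K_0^{-1}v+u^\sT Ku
\le\oP(1)\,v^\sT K_0^{-1}v .
\]
As $v^\sT K_0^{-1}v\le|v|^2/\omega$, we get $\omega|w|\le\oP(1)|v|$. Next, $\omega K_0^{-1}$ is the
identity on $\ker\Psi^\sT$. On the range of $\Psi$ its norm is $\OP(\kappa d^\ell/n)=\oP(1)$, by
Propositions \ref{prop:spec}(a) and \ref{prop:gram}(a). So
$\|\omega K_0^{-1}-\Pi\|_\op=\oP(1)$, which proves \eqref{eq:inverse}.

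\medskip\noindent\textbf{Step 3. The prediction at a test point.}
Add an independent sample $(x_0,y_0)$. In this step only, $K,\Psi,\Pi,y,e$ are formed from all $n+1$
samples, while $\hf$ is still trained on the original $n$. The preceding estimates apply, with
$\delta/2$ in place of $\delta$. Write
$K=\big(\begin{smallmatrix}K_{00}&b^\sT\\ b&K'\end{smallmatrix}\big)$. Row $0$ of $K^{-1}$ equals
$(K^{-1})_{00}\,(1,-b^\sT K'^{-1})$, and $\hf(x_0)=b^\sT K'^{-1}(y_1,\dots,y_n)^\sT$. This gives the
leave-one-out identity
\begin{equation}\label{eq:loo}
y_0-\hf(x_0)=\frac{(\omega K^{-1}y)_0}{(\omega K^{-1})_{00}} .
\end{equation}

By exchangeability, $\E[1-\Pi_{00}]\le m/(n+1)\to0$. Taking for $v$ the $0$-th coordinate vector in
\eqref{eq:inverse}, we see that the denominator is $1+\oP(1)$.

For the numerator, note that $\Pi y=\Pi e$, and that $|e-\Pi e|=\oP(\sqrt n)$ by \eqref{eq:noise}
and Proposition \ref{prop:gram}(a). Since $|y|=\OP(\sqrt n)$, taking $v=y$ in \eqref{eq:inverse}
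shows that $\zeta=\omega K^{-1}y-e$ has norm $\oP(\sqrt n)$. (Set $\zeta=0$ if $K$ is singular.) The
coordinates of $\zeta$ are exchangeable, so
\[
\E\min(\zeta_0^2,1)\le\E\min\big(|\zeta|^2/(n+1),1\big)\to0 .
\]
Thus the numerator is $e_0+\oP(1)$. As $e_0=y_0-f_\le(x_0)=\OP(1)$, identity \eqref{eq:loo} yields
\begin{equation}\label{eq:point}
\hf(x_0)-f_\le(x_0)=\oP(1).
\end{equation}

\medskip\noindent\textbf{Step 4. The high-degree part.}
By \eqref{eq:Klower}, $N|\hat a|^2\le y^\sT K^{-1}y=\OP(n/\kappa)$. The vectors
$v_j=\os_>(\cdot,\theta_j)\in L^2(\cA_d)$ are i.i.d., with
$\|v_j\|_{L^2}^2=H_{>\ell}(\theta_j,\theta_j)$ and
$\|\E\,v_j\otimes v_j\|_\op=\sup_{k>\ell}\xi_k^2$. Let $\hat\Sigma=N^{-1}\sum_jv_j\otimes v_j$ and fix
$p>1/c_0$. Proposition \ref{prop:spec} and Rudelson's inequality \eqref{eq:rud} give
\[
\E\|\hat\Sigma\|_\op\lesssim d^{-\ell-1}+\kappa N^{1/p-1}\log(2N)=o_d(\kappa/n).
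\]
Therefore $\|\proj_{>\ell}\hf\|_{L^2}^2=\|\sum_j\hat a_jv_j\|_{L^2}^2
\le N|\hat a|^2\|\hat\Sigma\|_\op=\oP(1)$.

\medskip\noindent\textbf{Step 5. The low-degree part.}
The polynomial $h=\proj_{\le\ell}\hf-f_\le$ is independent of $x_0$, and $h(x_0)=\oP(1)$ by
\eqref{eq:point} and Step 4. By \eqref{eq:hyp}, $\|h\|_{L^4}^4\le9^\ell\|h\|_{L^2}^4$. The
Paley--Zygmund inequality then gives $\P(|h(x_0)|\ge\|h\|_{L^2}/2\mid h)\ge9^{-\ell}/2$. Hence
$\|h\|_{L^2}=\oP(1)$. Together with Step 4, this proves \eqref{eq:goal}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:RF}(b)]
Here $z_j=\theta_j$, so $\cE$ contains $f_\le$ and every $f_a$. Write $\ip{\cdot}{\cdot}_n$ and
$\|\cdot\|_n$ for the inner product and norm given by averaging over the $n$ samples. Dividing
\eqref{eq:ridge} by $n$, we see that $\hat a$ minimizes $\|y-f_a\|_n^2+\gamma|a|^2$, where now
$\gamma=N\lambda\kappa/n\lesssim\kappa$.

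\medskip\noindent\textbf{Step 1. The residual is almost orthogonal to $\cE$.}
Let $b_j=\ip{e}{\os_>(\cdot,\theta_j)}_n$. Given $\theta_j$, this is an average of $n$ i.i.d.\ terms
with mean $\ip{f_d}{\os_>(\cdot,\theta_j)}_{L^2}$. By \eqref{eq:exp}, \eqref{eq:holder} and
Proposition \ref{prop:spec},
\[
\E|b|^2\le N\sup_{k>\ell}\xi_k^2+\frac Nn\,\E[H_{>\ell}(x_1,x_1)e_1^2]
\lesssim Nd^{-\ell-1}+\frac{N\kappa}n=o_d(\kappa).
\]
For $h$ as in \eqref{eq:E}, we have $\ip eh_n=\ip{\beta}{n^{-1}\sum_ie_i\psi(x_i)}+\ip ab$. By
Proposition \ref{prop:gram}(c), with high probability $\|h\|_{L^2}^2\ge|\beta|^2+\tau|a|^2/2$ for all
such $h$. With \eqref{eq:noise}, this gives
\begin{equation}\label{eq:orth}
|\ip eh_n|\le\oP(1)\,\|h\|_{L^2}\qquad\text{uniformly over }h\in\cE .
\end{equation}

\medskip\noindent\textbf{Step 2. A comparison point.}
By Propositions \ref{prop:spec}(a) and \ref{prop:gram}(a), the vector
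$a_*=\Psi(\Psi^\sT\Psi)^{-1}\Lambda^{-1}\beta_*$ is defined with high probability, and
$|a_*|^2=\OP(d^\ell/N)=\oP(1/\kappa)$. Since $\Lambda\Psi^\sT a_*=\beta_*$, we have
$\proj_{\le\ell}f_{a_*}=f_\le$. So $h_*=f_{a_*}-f_\le$ satisfies
$\|h_*\|_{L^2}^2=a_*^\sT\bH_{>\ell}\,a_*=\oP(1)$. As $h_*$ is independent of the data, Markov's
inequality also gives $\|h_*\|_n=\oP(1)$.

\medskip\noindent\textbf{Step 3. Conclusion.}
Let $h=\hf-f_\le\in\cE$. Optimality of $\hat a$ implies
$\|e-h\|_n^2\le\|e-h_*\|_n^2+\gamma|a_*|^2$. We expand the squares and use Proposition
\ref{prop:lower}, \eqref{eq:orth} and Step 2:
\[
(1-\oP(1))\|h\|_{L^2}^2\le\|h\|_n^2\le2\ip{e}{h-h_*}_n+\|h_*\|_n^2+\gamma|a_*|^2
\le\oP(1)\,(\|h\|_{L^2}+1).
\]
This proves \eqref{eq:goal}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:KRR}}

\begin{proof}
Follow the proof of Theorem \ref{thm:RF}(a) with $K=\oK=\bH+\gamma\id$. Proposition
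\ref{prop:lower} is not needed, and Step 4 is replaced by
\[
\|\proj_{>\ell}\hf\|_{L^2}^2=\sum_{k>\ell}\xi_k^4\Big|\sum_i\hat u_iY_k(x_i)\Big|^2
\lesssim d^{-\ell-1}\,y^\sT K^{-1}y=\OP(d^{-\ell-1}n/\kappa)=\oP(1).\qedhere
\]
\end{proof}

\section{Decomposition of the invariant features}\label{app:dec}

Let $Q_k$ be the Gegenbauer polynomials of Appendix \ref{app:poly}. Averaging over $\cG_d$ is the
orthogonal projection of $L^2(\cA_d)$ onto the invariant functions, and it preserves each $V_k$.
Write the addition formula \eqref{eq:add} in a basis that extends $Y_k$, and average in $x$. This
gives
\begin{equation}\label{eq:invadd}
B_k\int Q_k(\ip{gx}{\theta}/d)\,\pi_d(\de g)=\ip{Y_k(x)}{Y_k(\theta)} .
\end{equation}
For $x\in\R^d$, define
\[
t_g(x)=\ip{x}{gx}/d,\qquad W_k(x)=\int Q_k(t_g(x))\,\pi_d(\de g),\qquad
F(x)=\int t_g(x)^2\,\pi_d(\de g).
\]
On $\cA_d$ we have $W_k=|Y_k|^2/B_k$ by \eqref{eq:invadd}, and $F=(1-1/d)W_2+1/d$ by the formula for
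$Q_2$. The degeneracy assumption and \eqref{eq:vec} therefore give, for fixed $k\ge1$ and $p\ge1$,
\begin{equation}\label{eq:F}
\E W_k\asymp\kappa,\qquad\|W_k\|_{L^p}\lesssim\kappa,\qquad\|F\|_{L^p}\lesssim\kappa,\qquad
F\ge1/d .
\end{equation}
On the sphere there is also a bound that is uniform in the degree. The complex number in Laplace's
formula \eqref{eq:laplace} has modulus at most one. For $k\ge2$ it follows that
$|Q_k(t)|\le\E[t^2+(1-t^2)U^2]\le t^2+1/(d-1)$. Hence
\begin{equation}\label{eq:unif}
W_k\le F+\frac1{d-1}\le3F\qquad\text{on the sphere, for all }k\ge2 .
\end{equation}

\begin{proof}[Proof of \eqref{eq:exp} and Proposition \ref{prop:spec}]
Let $T=\ip{x}{\theta}/\sqrt d$ with $x$ uniform. Its law does not depend on $\theta\in\cA_d$. On the
sphere, its density is proportional to $(1-u^2/d)_+^{(d-3)/2}$. This density converges to the
Gaussian one and is at most $Ce^{-u^2/2}$. So, on both spaces, $\sigma(T)$ is square integrable and
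has an orthogonal expansion $\sigma(T)=\sum_k\xi_kB_kQ_k(T/\sqrt d)$. Averaging it by
\eqref{eq:invadd} gives \eqref{eq:exp}.

Put $c_k=\xi_k^2B_k=\E[\sigma(T)\sqrt{B_k}\,Q_k(T/\sqrt d)]^2$. We use \eqref{eq:hermite}, with
dominated convergence on the sphere and convergence of moments on the hypercube, to obtain
\begin{equation}\label{eq:ck}
c_k\to\frac{\mu_k^2}{k!},\qquad
\sum_kc_k=\E[\sigma(T)^2]\to\E[\sigma(G)^2]=\sum_k\frac{\mu_k^2}{k!} .
\end{equation}
Part (a) follows, because $B_k\asymp d^k$ for fixed $k$, $B_k$ is nondecreasing on the sphere, and
$c_k=0$ for $k>\deg\sigma$ on the hypercube. For (b), write $H_{>\ell}(x,x)=\sum_{k>\ell}c_kW_k(x)$.
The upper bounds follow from \eqref{eq:F}, \eqref{eq:unif} and \eqref{eq:ck}. The lower bound is
$\tau\ge c_q\E W_q\gtrsim\kappa$, with $q$ from Assumption \ref{ass}(c).
\end{proof}

\begin{remark}
For hypercube data, the kernel in the statement of \cite[Theorem 2]{MMM21} is written with spherical
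weights, while its proof uses our $H$. The spherical version is covered too. It is the group average
of a positive semidefinite kernel $\sum_{k\le\deg\sigma}c'_kQ_k(\ip{x}{x'}/d)$, and
$0\le c'_k\to\mu_k^2/k!$ because $Q_k(t)\to t^k$ on both spaces. The proof of Theorem \ref{thm:KRR}
applies with $\xi_k^2=c'_k/B_k$.
\end{remark}

\section{Concentration for groups with degeneracy $\alpha\le1$}\label{app:conc}

\subsection{Proof of Proposition \ref{prop:gram}}

\begin{proof}
Let $v$ be a vector of polynomials whose degrees are bounded by a fixed constant. Since
$r\le d^{\ell+1}$, inequality \eqref{eq:vec} with a large $p$ gives
$\log(2r)\,\E\max_{i\le r}|v(z_i)|^2\lesssim d^{\delta/4}\E|v|^2$. So Rudelson's inequality
\eqref{eq:rud} applies to $v(z_1),\dots,v(z_r)$ with
\begin{equation}\label{eq:rho}
\rho\lesssim d^{\delta/4}\,\E|v|^2/r .
\end{equation}

\medskip\noindent\textbf{Step 1. Low degrees.}
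Part (a) is trivial if $\ell=0$. Otherwise take $v=\psi$, for which $\Sigma=\id$ and
$\rho\lesssim d^{\delta/4}m/r\to0$.

\medskip\noindent\textbf{Step 2. Very high degrees.}
On the hypercube, (b) holds with $J=\deg\sigma$. On the sphere, take $J\ge2\ell+1$. The off-diagonal
part of $\bH_{>J}$ has expected squared Frobenius norm at most
\[
r^2\sum_{k>J}\xi_k^4D_k\lesssim r^2d^{-J-1}\kappa=o_d(\kappa^2).
\]
By \eqref{eq:unif}, $H_{>J}(x,x)\le3F(x)\sum_{k>J}c_k$. We have $\E F\le C\kappa$. By Lemma
\ref{lem:diag} below with $k=2$, also $\max_iF(z_i)\le C\kappa$ with high probability. Here $C$ does
not depend on $J$. Finally, \eqref{eq:ck} gives $\sum_{k>J}c_k\to\sum_{k>J}\mu_k^2/k!$, which is
arbitrarily small for large $J$. This proves (b).

\medskip\noindent\textbf{Step 3. A fixed degree $k>\ell$.}
Note that $r\lesssim d^{-\delta}D_k$. Let $A=A_k\in\R^{r\times D_k}$ have rows $Y_k(z_i)^\sT$, and
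let $\Delta$ be the off-diagonal part of $AA^\sT$. If $R$ is diagonal with i.i.d.\ uniform $\{0,1\}$
entries, then $\Delta=4\,\E_R[RAA^\sT(\id-R)]$. For fixed $R$, the matrices $RA$ and $(\id-R)A$ are
independent. Hence
\[
\E\|\Delta\|_\op\le4\,\E\|A\tilde A^\sT\|_\op,
\]
where $\tilde A$ is an independent copy of $A$. Apply \eqref{eq:rud} and \eqref{eq:rho}, first to
$v=AY_k$ with $A$ held fixed, and then to $v=Y_k$:
\[
\E\big[\|A\tilde A^\sT\|_\op^2\,\big|\,A\big]\lesssim r\|A\|_\op^2+d^{\delta/4}\|A\|_F^2
\lesssim d^{\delta/4}r\|A\|_\op^2,\qquad
\E\|A\|_\op^2\lesssim r+d^{\delta/4}D_k .
\]
Thus $\E\|\Delta\|_\op\lesssim d^{\delta/4}\sqrt{rD_k}=o_d(D_k)$.

By Lemma \ref{lem:diag}, the diagonal entries of $AA^\sT$ are uniformly $(1+\oP(1))D_k$. (The case
$k=1$ arises only for $\ell=0$, and then \eqref{eq:window} forces $\alpha<1$.) We conclude that
$\|A_kA_k^\sT-D_k\id\|_\op=\oP(D_k)$.

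\medskip\noindent\textbf{Step 4. Conclusion.}
Given $\nu>0$, take $J$ from (b) and write
\[
\bH_{>\ell}-\tau\id=\sum_{k=\ell+1}^J\xi_k^2\,(A_kA_k^\sT-D_k\id)+(\bH_{>J}-\tau_J\id).
\]
The sum has norm $\oP(\tau)$ by Step 3. The last term has norm at most $\nu\kappa$ with high
probability. Since $\nu$ is arbitrary, (c) follows.
\end{proof}

\subsection{Proof of Proposition \ref{prop:lower}}

\begin{proof}
Fix $\nu>0$. By Proposition \ref{prop:gram}, there is a fixed $J\ge\ell$ such that, with high
probability, $\bH_{>\ell}\succeq(\tau/2)\id$ and $\|\bH_{>J}\|_\op\le\nu^2\tau/2$. Condition on points
$z_1,\dots,z_r$ with these properties. Every $h$ as in \eqref{eq:E} then satisfies
\[
\|\proj_{>J}h\|_{L^2}^2=a^\sT\bH_{>J}\,a\le\nu^2\|h\|_{L^2}^2 .
\]
Let $v$ list an orthonormal basis of $\cE$, and let $\mathcal B=\{x:|v(x)|^2>\sqrt{rM}\}$. Since
$\E|v|^2\le m+r\lesssim r$, we have $\P(\mathcal B)\lesssim\sqrt{r/M}\to0$. By H\"older's inequality
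and \eqref{eq:hyp}, for large $d$ and all $h\in\cE$,
\[
\|h\mathbf 1_{\mathcal B}\|_{L^2}
\le\P(\mathcal B)^{1/4}\|\proj_{\le J}h\|_{L^4}+\|\proj_{>J}h\|_{L^2}\le2\nu\|h\|_{L^2}.
\]
So the second moment matrix of $v\mathbf 1_{\mathcal B^c}$ lies between $(1-4\nu^2)\id$ and $\id$.
Apply \eqref{eq:rud} to this truncated vector at the points $z'_j$. Here
$\rho\le\sqrt{r/M}\log(2M)\to0$, because $r\le M^{1-c_0}$. Hence, with high probability,
\[
\frac1M\sum_{j=1}^Mv(z'_j)v(z'_j)^\sT\succeq
\frac1M\sum_{j:\,z'_j\notin\mathcal B}v(z'_j)v(z'_j)^\sT\succeq(1-5\nu^2)\id .
\]
Since $\nu$ is arbitrary, this proves the proposition.
\end{proof}

\subsection{Auxiliary lemma}

\begin{lemma}[Diagonal entries]\label{lem:diag}
Let $k\ge2$ be fixed, or let $k=1$ and $\alpha<1$. Then
$\max_{i\le r}|W_k(z_i)-\E W_k|=\oP(\kappa)$. Equivalently,
$\max_{i\le r}\big||Y_k(z_i)|^2/D_k-1\big|=\oP(1)$.
\end{lemma}

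\begin{proof}
\textbf{Step 1. The gradient.}
Let $x\in\cA_d$. Since $t_g=t_{g^{-1}}$, we have $\nabla W_k(x)=\frac2d\int Q_k'(t_g)\,gx\,\pi_d(\de g)$.
The matrix $S=\frac1d\int(gx)(gx)^\sT\pi_d(\de g)$ satisfies
\[
\|S\|_\op^2\le\|S\|_F^2=\iint(\ip{gx}{g'x}/d)^2\,\pi_d(\de g)\,\pi_d(\de g')=F(x).
\]
For $k\ge2$, \eqref{eq:coef} gives $Q_k'(t)^2\lesssim t^2+1/d$ on $[-1,1]$. By Cauchy--Schwarz and
$F\ge1/d$, every unit vector $w$ satisfies
\[
\ip{w}{\nabla W_k}^2\le\frac4d\,(w^\sT Sw)\int Q_k'(t_g)^2\,\pi_d(\de g)\lesssim\frac{F^{3/2}}d .
\]
So \eqref{eq:F} gives $\E|\nabla W_k|^2\lesssim\kappa^{3/2}/d\le\kappa^2d^{-1/2}$.

For $k=1$, the matrix $\int g\,\pi_d(\de g)$ is an orthogonal projection. Hence
$|\nabla W_1|^2=4W_1/d$, and $\E|\nabla W_1|^2\lesssim\kappa^2d^{\alpha-1}$. In both cases,
$\E|\nabla W_k|^2\lesssim\kappa^2d^{-c}$ for some $c\in(0,1]$.

\medskip\noindent\textbf{Step 2. The variance.}
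We claim that $\Var(W_k)\lesssim\E|\nabla W_k|^2+d^{-3}$. On the sphere this is the Poincar\'e
inequality. On the hypercube, each $g$ is a signed permutation matrix, since its rows have unit
$\ell_1$ and $\ell_2$ norms. On $[-1,1]^d$ we thus have $|t_g|\le1$, $|\partial_it_g|\le2/d$,
$|\partial_i^2t_g|\le2/d$ and $\partial_i^3t_g=0$. By \eqref{eq:coef} and the chain rule,
$|\partial_i^3W_k|\lesssim d^{-2}$ there. Let $x^{i,\pm}$ be $x$ with its $i$-th coordinate set to
$\pm1$. The trapezoid rule gives
\[
W_k(x^{i,+})-W_k(x^{i,-})=\partial_iW_k(x^{i,+})+\partial_iW_k(x^{i,-})+O_d(d^{-2}),
\]
and the claim follows from the discrete Poincar\'e inequality. As $d^{-3}\le\kappa^2/d$, we obtain
$\Var(W_k)\lesssim\kappa^2d^{-c}$.

\medskip\noindent\textbf{Step 3. The maximum.}
The function $W_k$ is a polynomial of degree at most $2k$. By \eqref{eq:hyp},
$\E\max_{i\le r}|W_k(z_i)-\E W_k|\lesssim r^{1/p}\kappa d^{-c/2}$ for each fixed $p\ge2$. This is
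$o_d(\kappa)$ when $p$ is large.
\end{proof}

\section{Technical background}\label{app:back}

The facts below are classical. None of them involves the group or the regression problem.

\subsection{Gegenbauer polynomials}\label{app:poly}

See \cite[Chapter 2]{AH12} for the sphere and \cite{OD14} for the hypercube. The space $L^2(\cA_d)$
is the orthogonal sum of the $V_k$, and $B_k\sim d^k/k!$ for fixed $k$. On the sphere, $B_k$ is
nondecreasing in $k$. There is a polynomial $Q_k$ of degree $k$ (a Gegenbauer polynomial on the
sphere, a rescaled Krawtchouk polynomial on the hypercube) such that every orthonormal basis
$(\phi_l)$ of $V_k$ satisfies the addition formula
\begin{equation}\label{eq:add}
\sum_{l=1}^{B_k}\phi_l(x)\phi_l(\theta)=B_k\,Q_k(\ip{x}{\theta}/d).
\end{equation}
On both spaces, $Q_1(t)=t$ and $Q_2(t)=(dt^2-1)/(d-1)$.

The polynomials $\sqrt{B_k}\,Q_k(u/\sqrt d)$ form an orthonormal basis for the law of
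$\ip{x}{\theta}/\sqrt d$. The moments of this law converge to the Gaussian moments. By Gram--Schmidt,
for fixed $k$,
\begin{equation}\label{eq:hermite}
\sqrt{B_k}\,Q_k(u/\sqrt d)\to\mathrm{He}_k(u)/\sqrt{k!}\qquad\text{coefficientwise}.
\end{equation}
In particular,
\begin{equation}\label{eq:coef}
\text{the coefficient of $t^j$ in $Q_k(t)$ is }O_d(d^{-(k-j)/2}).
\end{equation}
On the sphere, Laplace's formula \cite[Eq.~18.10.4]{DLMF} states that
\begin{equation}\label{eq:laplace}
Q_k(t)=\E\big[(t+\mathrm i\sqrt{1-t^2}\,U)^k\big],\qquad|t|\le1,
\end{equation}
where $U$ is a coordinate of a uniform unit vector in $\R^{d-1}$. Thus $|U|\le1$ and
$\E U^2=1/(d-1)$.

\subsection{Three inequalities}

\noindent\textbf{Hypercontractivity} (\cite{Bec92}, \cite[Chapter 9]{OD14}). If $h$ is a polynomial
of degree at most $k$ on $\cA_d$ and $p\ge2$, then
\begin{equation}\label{eq:hyp}
\|h\|_{L^p}\le(p-1)^{k/2}\|h\|_{L^2}.
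\end{equation}
For a vector $v=(v_l)$ of such polynomials and $p\ge1$, the triangle inequality then gives
\begin{equation}\label{eq:vec}
\big\||v|^2\big\|_{L^p}\le\sum_l\|v_l\|_{L^{2p}}^2\le(2p-1)^k\,\E|v|^2 .
\end{equation}
We pass from moments to maxima by $\E\max_{i\le s}|X_i|\le s^{1/p}\|X_1\|_{L^p}$, which holds for
identically distributed $X_i$.

\medskip
\noindent\textbf{Poincar\'e inequality} (\cite[Chapter 3]{AH12}, \cite[Chapter 2]{OD14}). For a
polynomial $h$ on $\R^d$, we have $\Var(h)\le\frac d{d-1}\E|\nabla h|^2$ on the sphere, and
$\Var(h)\le\frac14\sum_i\E[(h(x^{i,+})-h(x^{i,-}))^2]$ on the hypercube.

\medskip
\noindent\textbf{Rudelson's inequality} (\cite{Rud99}, in the form of \cite[Theorem 5.48]{Ver12}).
Let $v_1,\dots,v_s$ be i.i.d.\ square integrable random vectors in a Euclidean space. Put
\[
\Sigma=\E\,v_1\otimes v_1,\qquad\hat\Sigma=\frac1s\sum_{j=1}^sv_j\otimes v_j,\qquad
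\rho=\frac{\log(2s)}s\,\E\max_{j\le s}|v_j|^2 .
\]
Then, for an absolute constant $C$,
\begin{equation}\label{eq:rud}
\E\|\hat\Sigma-\Sigma\|_\op\le C\Big(\sqrt{\rho\|\Sigma\|_\op}+\rho\Big),\qquad
\E\|\hat\Sigma\|_\op\le C\big(\|\Sigma\|_\op+\rho\big).
\end{equation}
The second bound is a consequence of the first. Neither depends on the dimension, so both extend to a
separable Hilbert space by projecting onto an increasing sequence of finite-dimensional subspaces.

\end{document}
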